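\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\enc}{\mathrm{ENC}}
\newcommand{\dec}{\mathrm{DEC}}
\newcommand{\rwc}{d_{\mathrm{wc}}}
\newcommand{\twc}{u_{\mathrm{wc}}}
\newcommand{\peglob}{P_{\mathrm{glob}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\store}{\mathrm{Store}}

\title{A Short Proof of $O(\log\log n)$ Worst-Case Local Decoding and
Update for Bernoulli Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vatedka, Chandar and Tchamkerten proved that $n$ symbols of a Bernoulli
source can be compressed at any fixed rate above the entropy, with
vanishing error probability, so that reading a symbol or replacing it
by a fresh sample takes $O(\log\log n)$ bit probes in the worst case.
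Their proof rests on a dynamic succinct data structure for sparse
vectors. We give a short proof that does without it. An atypical block
goes into the first free one of $O(\log\log n)$ slots, whose addresses
are obtained by deleting one digit of the block number. The error
analysis reduces to the recursion $q_{\ell+1}\le Dq_\ell^2$.

Replacing the scan of the slots by a binary search lowers both
localities to $O(\log\log\log n)$. In both results the update positions
do not depend on the data and, as in the original scheme, the codeword
may depend on the history of updates.
\end{abstract}

\section{Introduction}
Let $X^n$ be a file of independent Bernoulli($p$) symbols, where
$p\in(0,1)$ is known. A fixed-length compression scheme of rate $R$ has
an encoder $\enc$, which turns the file into a codeword of $nR$ bits,
and a decoder $\dec$, which turns a codeword into an estimate
$\widehat X^n$. Following~\cite{vct}, we ask for two more algorithms.
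Both access the codeword adaptively, one bit at a time, and remember
nothing between calls.
\begin{itemize}
\item \textbf{Local decoder:} On input $i$, it returns the $i$th symbol
of the output of $\dec$. The largest number of bits it ever reads is
$\rwc$.
\item \textbf{Local updater:} On input $i$ and a new symbol
$\widetilde X_i$, it edits the codeword to represent the file with
$\widetilde X_i$ in position $i$. The new symbol is Bernoulli($p$) and
independent of all earlier symbols. The largest number of bit reads
plus bit writes it ever makes is $\twc$.
\end{itemize}
For a fixed sequence of $\tau\ge0$ update positions, consider the
probability that $\dec$ fails to return the current file, either
initially or after any one of the updates. Let $\peglob(\tau)$ be the
maximum of this probability over all such sequences. The usual error
probability is $\peglob(0)$. Logarithms are binary, and $H$ is the
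binary entropy function.

The main theorem of Vatedka, Chandar and
Tchamkerten~\cite[Theorem II.1]{vct} says that, for each
$\varepsilon>0$, rate $H(p)+\varepsilon$ is achievable with vanishing
error probability, quasilinear global encoding and decoding, and
\[
(\rwc,\twc)=\bigl(O(\log\log n),\,O(\varepsilon^{-1}\log\log n)\bigr).
\]
Their proof cuts the file into blocks and subblocks, gathers the
atypical subblocks of each block into a residual vector, and shows by
concentration that all residual vectors are sparse. Each residual
vector is partitioned again and kept in a packed table. The table needs
status bits, forward and reverse pointers, a counter, and a compaction
step after deletions.

This paper proves the theorem with one partition and one placement
rule. There is no residual vector or sparsity estimate. No block is
ever moved on account of another, so there is no compaction, reverse
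pointer or counter. The only outside result we use is Hoeffding's
inequality, for the probability that a single block is atypical.

\subsection{Prior work}
Near the entropy, Mazumdar, Chandar and Wornell~\cite{mcw} obtained
constant worst-case local decoding, and Montanari and Mossel~\cite{mm}
obtained codes in which an update changes a constant number of bits.
Vatedka and Tchamkerten~\cite{vt} made both costs constant on average
by passing atypical data up a hierarchy of levels. Like
\cite{vct,mcw,vt}, we encode typical blocks in place and keep the
exceptions elsewhere. Dynamic compressed arrays are also known in the
word-RAM model~\cite{cram,arrays}, where one operation touches
$\Omega(\log n)$ bits. We know of no proof of the theorem above other
than that of~\cite{vct}.

Our argument combines older ideas. Placing an item in the first of
$O(\log\log n)$ tables that has room for it is the multilevel hashing
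of Broder and Karlin~\cite{bk}. We replace their random hash functions
by the axis-parallel lines of a grid. This gives exact independence at
each level, for the same reason as in Elias's iterated product
codes~\cite{elias}. Recording only which of its few candidate slots an
item uses is the idea behind the tiny pointers of Bender
\emph{et al.}~\cite{tiny}, who obtained pointers of
$O(\log\log\log n)$ bits by random hashing. The analysis in
Section~\ref{sec:below} is a witness-tree argument of the kind used for
load balancing with deletions~\cite{cole,vocking}. None of the results
of these papers is needed below.

\section{Contributions}
We first explain two features of the model, which it shares with the
construction in~\cite{vct}.

\subsubsection{The codeword may depend on the history}
In~\cite{vct} the updated codeword is written as $\enc$ of the updated
file, but the codeword maintained there depends on the order of past
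updates~\cite[Remark III.1]{vct}. So does ours. In fact, the identity
cannot hold literally for all files. If $R<1$, two files that differ in
some position $i$ have the same codeword. Overwrite all their other
positions with the same arbitrary symbols. The identity then shows that
$\enc(x^n)$ never depends on $x_i$, so that
$\peglob(0)\ge\min\{p,1-p\}$.

\subsubsection{Update positions do not depend on the data}
The positions are otherwise arbitrary and may repeat. This keeps the
file i.i.d. A user who chose positions by looking at the file could
resample each symbol until it took a desired value, and so reach any
file at all.

Our main result is the theorem of~\cite{vct} with explicit constants.
We take $\varepsilon<1$, since otherwise the file can be stored
uncompressed.

\begin{theorem}\label{thm:main}
Fix $p,\varepsilon\in(0,1)$. For all sufficiently large $n$ there is a
deterministic scheme for the Bernoulli($p$) source with
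$R\le H(p)+\varepsilon$,
\[
\rwc\le2\log\log n+3,\qquad \twc\le10\log\log n+9,
\]
and $\peglob(\tau)\le(n+\tau)\,n^{-\log n}$ for all $\tau\ge0$. Global
encoding and decoding take time $n(\log n)^{O(1)}$.
\end{theorem}

Thus the factor $1/\varepsilon$ is not needed, and the error
probability vanishes over any polynomial number of updates.

The proof uses the following \emph{slot process}, with integer
parameters $N,L\ge1$ and $D\ge2$. There are $N$ blocks, numbered
$0,\dots,N-1$, and $L$ arrays of initially free slots, called levels
$1,\dots,L$. Write block numbers in base $D$, with digit $1$ the least
significant and with leading zeros as needed.
\begin{quote}
\emph{The slot of block $j$ on level $\ell$ is the one whose address is
$j$ with its $\ell$th digit deleted.}
\end{quote}
For example, when $D=10$, block $472$ has slots $47$, $42$ and $72$ on
levels $1$, $2$ and $3$. Each slot is shared by at most $D$ blocks.

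The process is driven by a fixed sequence of blocks $j_1,j_2,\dots$ and
random bits $Z_1,Z_2,\dots$. At step $t$, block $j_t$ frees the slot it
holds, if any. Then, if $Z_t=1$, it takes the lowest of its $L$ slots
that is free. If $Z_t=1$ and none is free, the step \emph{overflows}.
We call $(Z_t:j_t=j)$ the \emph{requests} of block $j$. The requests of
a single block may depend on one another in any way.

\begin{lemma}\label{lem:scan}
Suppose that the $N$ request sequences are mutually independent and
that $\Pr[Z_t=1]\le\delta$ for all $t$. Then each step overflows with
probability at most $(D\delta)^{2^L}$.
\end{lemma}

A change to the search rule gives a stronger bound, which is not needed
for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:below}
Fix $p,\varepsilon\in(0,1)$. For all sufficiently large $n$, the rate,
error and time bounds of Theorem~\ref{thm:main} can be achieved with
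\[
\rwc+\twc=O(\varepsilon^{-2}\log\log\log n),
\]
where the implied constant depends only on $p$. Moreover, $\enc$
consists of $n$ local updates applied to a fixed codeword, and $\dec$
consists of $n$ local decodings.
\end{theorem}

The last sentence is assumption (A1) of~\cite{vct}. The converse
$\rwc+\twc=\Omega(\log\log n)$ of~\cite[Theorem II.2]{vct} also assumes
independence of the update history (A2) and a degree condition (A3) on
dependency graphs defined under (A1) and (A2). Its authors conjectured
that the bound holds without (A2). Theorem~\ref{thm:below} shows that
it is false under (A1) alone. It does not address their other
conjecture, that (A1) and (A2) suffice.

\section{Achievability}
Each block of the file gets a short label. The label of a typical block
names its content, and the label of an atypical block names the level
on which it is stored.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
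Set
\[
L=\lceil2\log\log n\rceil,\qquad D=L^2,\qquad b=L.
\]
Cut the file into $N=\lfloor n/b\rfloor$ blocks of $b$ symbols. The
fewer than $b$ remaining symbols are stored, read and updated
uncompressed. Let $P$ be the distribution of a block, and define the
typical set
\[
\cT=\{w\in\{0,1\}^b: P(w)\ge2^{-b(H(p)+\varepsilon/2)}\}.
\]
Then $|\cT|\le2^{b(H(p)+\varepsilon/2)}$, and $\cT$ contains the word
$w_0$ made of $b$ copies of a most likely symbol.

Put $\lambda=-\log\min\{p,1-p\}$. For $W\sim P$, the quantity
$-\log P(W)$ is a sum of $b$ independent variables in $[0,\lambda]$,
each of mean $H(p)$. By Hoeffding's inequality~\cite{hoeffding}, such a
sum exceeds its mean by $bs$ with probability at most
$e^{-2bs^2/\lambda^2}$. Hence
\begin{equation}\label{eq:delta}
\delta:=\Pr[W\notin\cT]\le e^{-b\varepsilon^2/(2\lambda^2)}.
\end{equation}

Apart from the uncompressed symbols, the codeword has two parts.
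\begin{itemize}
\item \emph{Labels:} Each block has a label, which is either a word of
$\cT$ or a level in $\{1,\dots,L\}$. A label takes
$r=\lceil\log(|\cT|+L)\rceil\le b+1$ bits.
\item \emph{Slots:} Each slot of the slot process has $b$ data bits and
a flag that is set when the slot is in use.
\end{itemize}
Encoding and updating use the same routine.
\begin{quote}
$\store(j,w)$: If $w\in\cT$, set the label of $j$ to $w$. Otherwise
find the lowest level $\ell$ on which the slot of $j$ is unflagged,
flag that slot, write $w$ into it, and set the label to $\ell$. If
there is no such level, set the label to $w_0$.
\end{quote}

\subsubsection{Initial encoding}
Start with all slots zero and unflagged, and store the blocks in order.

\subsubsection{Local decoding}
Read the label of the block containing position $i$. If it is a word,
it gives the symbol. If it is a level, read the symbol from the block's
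slot on that level. Thus $\rwc\le b+2\le2\log\log n+3$. The global
decoder does this for every $i$.

\subsubsection{Local update}
Read the whole block in the same way, and unflag its slot if it has
one. Change the symbol and call $\store$. This accesses a label twice,
the data bits and flag of a slot at most twice, and at most $L$ further
flags. Therefore
\[
\twc\le4(b+1)+L\le10\log\log n+9.
\]
Both probe bounds hold whether or not an error has occurred.

\subsubsection{Rate and complexity}
We have $r\le b(H(p)+\varepsilon/2)+\log L+2$. Round $N$ up to a
multiple $N'$ of $D^L$. Since $D^L=2^{2L\log L}=n^{o(1)}$, we have
$N'\le2N$ for large $n$. All slot addresses are less than $N'/D$, so
the slots take at most $L(2N/D)(b+1)\le4n/L$ bits. Altogether,
\begin{equation}\label{eq:rate}
R\le H(p)+\frac\varepsilon2+\frac{\log L+2}{b}+\frac4L+\frac bn,
\end{equation}
which is at most $H(p)+\varepsilon$ for large $n$. Words and labels are
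converted by a fixed table with at most $2^b\le2\log^2n$ entries. Each
local operation therefore takes time $(\log n)^{O(1)}$, and each global
one takes time $n(\log n)^{O(1)}$.

\subsubsection{Probability of error}
Fix the $\tau$ update positions. They determine the blocks
$j_1,j_2,\dots$ on which $\store$ is called, with at most $n+\tau$
calls including the initial encoding. Let $Z_t=1$ if block $j_t$ of the
\emph{true} current file is atypical at the $t$th call. Then
$\Pr[Z_t=1]=\delta$. The requests of different blocks are functions of
disjoint sets of independent symbols, so Lemma~\ref{lem:scan} applies.

Until the slot process first overflows, the scheme follows it step by
step: the flagged slots are exactly those held in the process, and the
label of each stored block leads to its true content. An error
therefore requires an overflow. By~\eqref{eq:delta}, $D\delta\le1/2$
for large $n$. Since $2^L\ge\log^2n$, a union bound gives
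\[
\peglob(\tau)\le(n+\tau)\,2^{-2^L}\le(n+\tau)\,n^{-\log n}.
\]
This proves the theorem, given Lemma~\ref{lem:scan}. \qed

\subsection{Proof of Lemma~\ref{lem:scan}}\label{sec:scan}
Group the blocks into \emph{$\ell$-segments} according to the value of
$\lfloor j/D^\ell\rfloor$, that is, according to their digits above the
$\ell$th. Two blocks that share a slot on level $\ell$ differ in digit
$\ell$ and in no other. Hence:
\begin{itemize}
\item[(a)] blocks sharing a slot on a level at most $\ell$ lie in the
same $\ell$-segment;
\item[(b)] distinct blocks sharing a slot on level $\ell+1$ lie in
different $\ell$-segments.
\end{itemize}

Let $h_t(j)$ be the level of the slot that $j$ holds after step $t$. If
$j$ holds none, put $h_t(j)=L+1$ if its latest step overflowed, and
$h_t(j)=0$ otherwise. Define
\[
q_\ell=\sup_{t,j}\Pr[h_t(j)>\ell].
\]
Then $q_0\le\delta$, and each step overflows with probability at most
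$q_L$.

A block tries its slots from the bottom up, so what happens on levels
$1,\dots,\ell$ is unaffected by higher levels. By (a), different
$\ell$-segments do not interact on levels $1,\dots,\ell$. Thus
\emph{the event $h_t(j)>\ell$ is determined by the requests of the
blocks in the $\ell$-segment of $j$.}

Fix $0\le\ell<L$. Since $h_t(j)$ changes only at the steps of $j$, and
these occur at fixed times, it suffices to bound $\Pr[h_t(j)>\ell+1]$
when $j=j_t$. In that event $h_t(j)>\ell$, and the slot of $j$ on level
$\ell+1$ is held by another block $k$, so that $h_t(k)>\ell$ as well.
There are fewer than $D$ candidates for $k$, and for each of them these
two events are independent by (b). Therefore
\[
q_{\ell+1}\le Dq_\ell^2 .
\]
Equivalently, $Dq_{\ell+1}\le(Dq_\ell)^2$, and so
$q_L\le Dq_L\le(D\delta)^{2^L}$. \qed

\begin{remark}
The data structure of~\cite[Lemma II.1]{vct} stores every sufficiently
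sparse vector. We do not reprove that statement. The compression
theorem concerns only independent blocks, and using their independence
directly is what makes the packed table unnecessary.
\end{remark}

\section{Simultaneous locality below $\log\log n$}\label{sec:below}
The blocks in Section~\ref{sec:main} are longer than they need to be,
and once they are shortened the main cost is the scan of $L$ flags. We
replace the scan by bisection.

Replace each slot by a \emph{bin} of two slots, with the same address.
A bin is \emph{full} if both of its slots are in use. A block that
needs a slot starts with $(\alpha,\beta)=(0,L+1)$. While
$\beta-\alpha>1$, it inspects its bin on level
$m=\lfloor(\alpha+\beta)/2\rfloor$, and sets $\alpha=m$ if the bin is
full and $\beta=m$ otherwise. If it ends with $\beta\le L$, it takes
the first free slot of its bin on level $\beta$. Otherwise the step
overflows.

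The search reads at most $2\lceil\log(L+1)\rceil$ flags. It need not
find the lowest free slot. It does guarantee that either $\beta=1$ or
the bin on level $\beta-1$ is full, and this is enough.

\begin{lemma}\label{lem:bisect}
Under the hypotheses of Lemma~\ref{lem:scan}, each step of the process
with bins and bisection overflows with probability at most
$(D^2\delta)^{2^L}$.
\end{lemma}
\begin{proof}
Define $h_t(j)$ as before. Higher levels can now influence lower ones,
so we work with events $A_\ell(j,t)$, $0\le\ell\le L$, defined directly
from the requests. Let $s$ be the last step of $j$ up to and including
$t$; it is not random. If there is no such step, all $A_\ell(j,t)$ are
empty. Otherwise, let $A_0(j,t)=\{Z_s=1\}$ and
\[
A_{\ell+1}(j,t)=\bigcup_{\{k,k'\}}
\bigl(A_\ell(k,s)\cap A_\ell(k',s)\bigr),
\]
where the union is over pairs of distinct blocks that share the bin of
$j$ on level $\ell+1$.

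We claim that $h_t(j)=\ell+1$ implies $A_\ell(j,t)$. This is clear for
$\ell=0$. For $\ell\ge1$, block $j$ found its bin on level $\ell$ full
at step $s$. The two occupants $k,k'$ have $h_s(k)=h_s(k')=\ell$, and
the claim follows by induction. In particular, an overflow at step $t$
implies $A_L(j_t,t)$.

By (a) of Section~\ref{sec:scan} and induction, $A_\ell(j,t)$ is
determined by the requests in the $\ell$-segment of $j$. By (b), the
two events in each intersection above are independent. Hence
$a_\ell=\sup_{j,t}\Pr[A_\ell(j,t)]$ satisfies $a_0\le\delta$ and
$D^2a_{\ell+1}\le(D^2a_\ell)^2$, which gives the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}
Use the scheme of Section~\ref{sec:main} with bins and bisection, the
same $L$ and $D$, and
\[
b=\lceil10\lambda^2\varepsilon^{-2}\log L\rceil .
\]
By~\eqref{eq:delta}, $\delta\le L^{-5}$, so $D^2\delta\le1/2$. The
error bound follows as before, with Lemma~\ref{lem:bisect} in place of
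Lemma~\ref{lem:scan}.

A label now names a word of $\cT$ or one of $2L$ slots, and still takes
at most $b+1$ bits. The count leading to~\eqref{eq:rate} gives
\[
R\le H(p)+\frac\varepsilon2+\frac{\log L+3}{b}+\frac8L+\frac bn .
\]
Since $\lambda\ge1$, the third term is at most $\varepsilon^2/5$ once
$L\ge8$. Thus $R\le H(p)+\varepsilon$ for large $n$. The probe counts
become
\[
\rwc\le b+2,\qquad \twc\le4(b+1)+2\lceil\log(L+1)\rceil ,
\]
and both are $O(\lambda^2\varepsilon^{-2}\log\log\log n)$. As $b\le L$
for large $n$, local operations still take time $(\log n)^{O(1)}$.

It remains to express the encoder through local updates. Start from the
codeword whose labels all equal $w_0$ and whose other bits are zero,
and update positions $1,\dots,n$ to $X_1,\dots,X_n$ in order. While a
block is being filled, each intermediate word is at least as probable
as the final word, so it is atypical only if the final word is. The
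flags of other blocks do not change during this time, so every search
for this block has the same outcome. The $b$ updates therefore have the
same effect as one call of $\store$ on the final word, unless that call
would overflow. Taking this procedure as $\enc$ preserves all the
bounds. \qed

\begin{thebibliography}{99}

\bibitem{vct}
S.~Vatedka, V.~Chandar, and A.~Tchamkerten, ``$O(\log\log n)$
worst-case local decoding and update efficiency for data compression,''
in \emph{Proc. IEEE ISIT}, 2020. arXiv:2001.08679.

\bibitem{mcw}
A.~Mazumdar, V.~Chandar, and G.~W. Wornell, ``Local recovery in data
compression for general sources,'' in \emph{Proc. IEEE ISIT},
pp.~2984--2988, 2015.

\bibitem{mm}
A.~Montanari and E.~Mossel, ``Smooth compression, Gallager bound and
nonlinear sparse-graph codes,'' in \emph{Proc. IEEE ISIT},
pp.~2474--2478, 2008.

\bibitem{vt}
S.~Vatedka and A.~Tchamkerten, ``Local decode and update for big data
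compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9,
pp.~5790--5805, 2020.

\bibitem{cram}
J.~Jansson, K.~Sadakane, and W.-K. Sung, ``CRAM: Compressed random
access memory,'' in \emph{Proc. ICALP}, 2012. arXiv:1011.1708.

\bibitem{arrays}
G.~E. Blelloch, Y.~Hu, W.~Kuszmaul, T.~Li, and R.~Zhou, ``Dynamic
entropy-encoded arrays in $O(1)$ time with nearly optimal space,''
arXiv:2608.06066, 2026.

\bibitem{bk}
A.~Z. Broder and A.~R. Karlin, ``Multilevel adaptive hashing,'' in
\emph{Proc. ACM-SIAM SODA}, pp.~43--53, 1990.

\bibitem{elias}
P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf.
Theory}, vol.~4, pp.~29--37, 1954.

\bibitem{tiny}
M.~A. Bender, A.~Conway, M.~Farach-Colton, W.~Kuszmaul, and
G.~Tagliavini, ``Tiny pointers,'' in \emph{Proc. ACM-SIAM SODA}, 2023.
arXiv:2111.12800.

\bibitem{cole}
R.~Cole, A.~Frieze, B.~M. Maggs, M.~Mitzenmacher, A.~W. Richa,
R.~Sitaraman, and E.~Upfal, ``On balls and bins with deletions,'' in
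\emph{Proc. RANDOM}, 1998.

\bibitem{vocking}
B.~V\"ocking, ``How asymmetry helps load balancing,'' \emph{J. ACM},
vol.~50, no.~4, pp.~568--589, 2003.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301,
pp.~13--30, 1963.

\end{thebibliography}
\end{document}
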